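# Newton Methods without a Line Search for Weighted Complementarity Problems: A Nearly Sharp Lower Bound for Componentwise Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**—Smoothing Newton methods for the weighted complementarity problem combine a complementarity function with a line search. We ask whether a better function could make the line search unnecessary. We study *Newton rules*, which replace each complementarity condition by a line that depends only on the current pair $(x_i,s_i)$. They include Newton's method with a fixed step size in $(0,1]$ for every complementarity function that satisfies standard smoothness and sign conditions. We prove that no Newton rule for the weight $w=0$ is globally convergent on all solvable monotone linear problems. For $w>0$, every rule that is globally convergent on these problems needs at least $R^2/w$ iterations on the scalar problem $s=x+R$, $xs=w$, started at $(-R,0)$. Concave and semialgebraic functions in the class never give global convergence. Conversely, for positive weights we construct an explicit rule that converges globally and locally quadratically on every solvable monotone linear problem. On the scalar problem it meets the lower bound up to a squared logarithm.

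**Index Terms**—weighted complementarity problem, smoothing Newton method, line search, cycling, lower bound.

## I. Introduction

Consider the linear weighted complementarity problem (WLCP) of Potra [1], which asks for $(x,s,y)\in R^n\times R^n\times R^m$ with

$$x\ge0,\quad s\ge0,\quad Ax+Bs+Cy=d,\quad x_is_i=w_i\quad(i=1,\dots,n).\tag{1}$$

Here $A,B\in R^{(n+m)\times n}$, $C\in R^{(n+m)\times m}$ and $w_i\ge0$. Zero weights give the mixed linear complementarity problem. We call (1) *strongly monotone* if $m=0$ and its linear equations read $s=Mx+q$ with $M+M^T$ positive definite.

A standard approach rewrites the conditions on the $i$th pair as one equation $\phi_{w_i}(x_i,s_i)=0$ and applies Newton's method. Common choices are the Fischer–Burmeister function [2] and the Chen–Harker–Kanzow–Smale (CHKS) function [3], in their weighted forms

$$a+b-\sqrt{a^2+b^2+2w},\qquad a+b-\sqrt{(a-b)^2+4w}.\tag{2}$$

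Within the framework of Qi, Sun and Zhou [4], smoothing Newton methods for weighted problems were developed by Zhang [5] and by Tang and Zhang [6]. Liu, Zhang and Chen [7] combined a symmetrically perturbed Fischer–Burmeister function with a nonmonotone line search related to those of [8, 9]. This literature keeps designing new functions and relaxing the line search, so that more full steps are accepted. It is natural to ask whether some function would allow all full steps to be accepted.

Earlier answers concern individual functions. For $\min(a,b)$, the undamped method converges globally for M-matrices [10]. Ben Gharbia and Gilbert [11] showed that it can cycle for P-matrices, and Curtis et al. [12] gave a cycle for a strictly convex quadratic program. On the positive side, Permenter [13] obtained global convergence from an explicit step size computed from the whole Newton direction. Polynomial bounds hold for path-following methods, such as those of Potra [1] and the recent smoothing Newton method of Dai et al. [14] for symmetric cone programs. These methods coordinate all pairs through a common step size or path parameter. We know of no earlier result that limits all complementarity functions at once. For polynomial root finding, McMullen [15] proved an impossibility theorem of this general kind.

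We treat all *Newton rules* in the sense of Definition 1. A rule for the weight $w$ is called *globally convergent* if it converges to a solution from every starting point, on every solvable monotone problem (1) whose weights all equal $w$. Our results are as follows.

1) For $w=0$, no Newton rule is globally convergent (Theorem 4).

2) For $w>0$, apply any globally convergent Newton rule to the scalar problem
$$s=x+R,\quad x\ge0,\quad s\ge0,\quad xs=w,\qquad (x^0,s^0)=(-R,0),\tag{3}$$
where $R>0$. Then $x^k\le -R+\sqrt{kw}$ for every $k$ (Theorem 4). Thus $R^2/w$ iterations are needed just to make $x^k$ nonnegative. For $w=1$ and integer $R$, this is exponential in the input length.

3) Newton's method with a fixed step size is not globally convergent for any concave or semialgebraic function that is regular in the sense of Section II. For the functions (2) with $w>0$, it cycles on a strongly monotone problem (Corollary 1).

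4) For positive weights, an explicit Newton rule is globally and locally quadratically convergent (Theorem 2). It solves (3) in $O((R^2/w)\log^2(R/\sqrt w))$ iterations when $R\ge2\sqrt w$ (Theorem 3).

So a globally convergent Newton rule exists exactly when the weight is positive, and no Newton rule has a polynomial iteration bound.

Our proof builds cycles from cyclic shifts and Fourier analysis. Goujaud, Taylor and Dieuleveut [16] used this device for the heavy-ball method. Its dual form is a frequency-domain multiplier, as in [17, 18]. The new step is Lemma 6, which shows that the tangency inherent in Newton's method leaves only one possible multiplier.

Section II defines Newton rules. Section III presents the new method, and Section IV proves its convergence. Section V proves the main negative results. Section VI concludes.

## II. Preliminaries

Monotonicity of (1) has its usual meaning [1, 7].

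**Assumption 1.** $\operatorname{Rank}(C)=m$, and $A\Delta x+B\Delta s+C\Delta y=0$ implies $\Delta x^T\Delta s\ge0$.

We write points of the plane as $z=(a,b)$. For a scalar $w\ge0$, put

$$\Gamma_w=\{(a,b):a\ge0,\ b\ge0,\ ab=w\}.$$

A *test line* is a line $b=\lambda a+q$ with $\lambda>0$, or with $\lambda=0$ and $q>0$. It represents a scalar monotone problem. It meets $\Gamma_w$ in exactly one point, called its *solution*.

**Definition 1.** A *Newton rule* for the weight $w$ assigns a line $\ell(z)\subset R^2$ to each $z\in R^2$, subject to three conditions.

- (N1) The line $\ell(z)$ depends continuously on $z$, except possibly at the origin when $w=0$. It has finite negative slope whenever $z\notin\Gamma_w$.
- (N2) For $c\in\Gamma_w\setminus\{0\}$, the line $\ell(c)$ is the tangent to $\Gamma_w$ at $c$.
- (N3) If a test line $L$ has solution $c\neq0$, there is $\theta<1$ such that $z^+=\ell(z)\cap L$ satisfies $|z^+-c|\le\theta|z-c|$ for all $z\in L$ near $c$.

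Given rules $\ell_i$ for the weights $w_i$, the next iterate for (1) is defined by the linear system

$$Ax^{k+1}+Bs^{k+1}+Cy^{k+1}=d,\qquad (x_i^{k+1},s_i^{k+1})\in\ell_i(x_i^k,s_i^k)\quad(i=1,\dots,n).\tag{4}$$

When $w=0$, the value $\ell(0)$ is never used below.

**Lemma 1.** System (4) has a unique solution if Assumption 1 holds and all weights are positive. The same is true if the problem is strongly monotone and no pair with zero weight is at the origin.

*Proof.* The system is square. A solution of its homogeneous version satisfies $\Delta x_i\Delta s_i\le0$ for every $i$. In the strongly monotone case, this forces $\Delta x=\Delta s=0$. For positive weights all slopes are finite and negative, so $\Delta x_i\Delta s_i<0$ unless both factors vanish. Assumption 1 then gives $\Delta x=\Delta s=0$ and $\Delta y=0$. ∎

Call a function $\phi:R^2\to R$ with zero set $\Gamma_w$ *regular* if the following hold:

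- it is continuously differentiable, except possibly at the origin when $w=0$;
- $\phi_a>0$ and $\phi_b>0$ outside $\Gamma_w$;
- $\nabla\phi\ne0$ on $\Gamma_w\setminus\{0\}$.

The sign conditions are those used in [7] to make the Newton matrix nonsingular. The Fischer–Burmeister function is regular for $w\ge0$, and the CHKS function is regular for $w>0$. The function $\min(a,b)$ is not regular.

**Lemma 2.** If $\phi$ is regular and $\alpha\in(0,1]$, then

$$\ell(z)=\{z':\nabla\phi(z)^T(z'-z)=-\alpha\phi(z)\}\tag{5}$$

is a Newton rule.

*Proof.* Conditions (N1) and (N2) are immediate. A test line with solution $c\neq0$ crosses $\Gamma_w$ transversally. The restriction of $\phi$ to this line therefore has a simple zero at $c$, and $|z^+-c|/|z-c|\to1-\alpha$ as $z\to c$. ∎

At iterates that satisfy the linear equations, (4) with the rule (5) is Newton's method with step size $\alpha$. Definition 1 also allows each pair to choose its own step size or smoothing parameter.

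## III. A Smoothing Newton Method without a Line Search

In this section and the next, all weights are positive. For $w>0$ and $\varepsilon\ge0$, define

$$\psi_w(\varepsilon,a,b)=a+b+2\varepsilon\sqrt w-\frac{\sqrt{(a-b)^2+4w}}{1+\varepsilon}.\tag{6}$$

At $\varepsilon=0$ this is the CHKS function. For $\varepsilon>0$, its zero set is a translate of a symmetrically perturbed hyperbola of the type used in [7]. Each pair will determine its own $\varepsilon$.

Introduce the notation

$$p=\frac{a+b}{2\sqrt w},\qquad u=\frac{a-b}{2\sqrt w},\qquad P=\sqrt{1+u^2},\qquad f(\varepsilon,u)=\frac P{1+\varepsilon}-\varepsilon.$$

Then $\psi_w=2\sqrt w\,(p-f(\varepsilon,u))$, the curve $\Gamma_w$ is $p=P$, and $\Delta a\,\Delta b=w(\Delta p^2-\Delta u^2)$. Put

$$\sigma=\max\Big\{0,\ \tfrac12\Big(\sqrt{(p-1)^2+4P}-p-1\Big)\Big\}.\tag{7}$$

If $p\le P$, then $\sigma$ is the unique nonnegative number with $p=f(\sigma,u)$.

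We also use

$$v(\sigma)=\frac14\Big(1-\frac1{\log(e+\sigma)}\Big),\qquad D(\sigma)=1-\frac{u^2}{(1+\sigma)^2P^2},\qquad g=1+\frac P{(1+\sigma)^2}.$$

The function $v$ is concave, with $0\le v<1/4$ and $0<v'\le1/4$. Moreover, $P^{-2}\le D(\sigma)\le1$. Finally, set

$$h=\frac{v'(\sigma)D(\sigma)}{32g^2},\qquad \varepsilon=\max\{0,\sigma-h\}.\tag{8}$$

**Algorithm 1.**

*Step 0.* Choose any $(x^0,s^0,y^0)$ and set $k=0$.

*Step 1.* For each $i$, compute $\varepsilon_i$ from $(x_i^k,s_i^k)$ and $w_i$ by (7) and (8).

*Step 2.* Keeping the $\varepsilon_i$ fixed, take one full Newton step from $(x^k,s^k,y^k)$ for the system

$$Ax+Bs+Cy=d,\qquad\psi_{w_i}(\varepsilon_i,x_i,s_i)=0\quad(i=1,\dots,n).$$

*Step 3.* Denote the result by $(x^{k+1},s^{k+1},y^{k+1})$, increase $k$ by one, and go to Step 1.

**Theorem 1.** For positive weights, Algorithm 1 is an iteration (4) with Newton rules. It is well defined under Assumption 1.

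*Proof.* With a plus sign marking the new point, the line assigned to a pair is

$$p^+=f(\varepsilon,u)+\frac{u}{(1+\varepsilon)P}(u^+-u).\tag{9}$$

It depends continuously on the pair. The coefficient of $u^+$ has modulus less than one, so the slope in the $(a,b)$ plane is finite and negative. Near $\Gamma_w$ we have $\sigma<h$ and hence $\varepsilon=0$. There the rule is the CHKS Newton rule, which satisfies (N2) and (N3). Lemma 1 completes the proof. ∎

## IV. Convergence Properties

We first prove an inequality for a single pair. It holds wherever the linear system places the new point on the line (9).

**Lemma 3.** Every point of the line (9) satisfies $p^+\le P^+$. Suppose also that $p\le P$, and put $\delta=\sqrt{D(\varepsilon)}\,|\Delta u|$. Then $\sigma^+\le\varepsilon+\delta^2$ whenever $\delta\le1$. In all cases,

$$v(\sigma^+)-v(\sigma)+\Delta p^2-\Delta u^2\le-\tfrac12v'(\sigma)(\sigma-\varepsilon)-\tfrac14\delta^2.\tag{10}$$

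*Proof.* Let $\Lambda=P+u\Delta u/P$. Then $(P^+)^2-\Lambda^2=\Delta u^2/P^2$, so $\Lambda\le P^+$. By (9),

$$p^+=f(\varepsilon,u^+)-\frac{P^+-\Lambda}{1+\varepsilon}\le P^+.$$

Since $\partial f/\partial\varepsilon\le-1$, we also obtain $\sigma^+\le\varepsilon+P^+-\Lambda$.

If $\delta\le1$, then $|\Delta u|\le P$ and $\Lambda>0$. Hence $P^+-\Lambda\le\Delta u^2/P^2\le\delta^2$, which proves the second claim. Use $v'\le1/4$ when $\delta\le1$, and $0\le v<1/4$ when $\delta>1$. In both cases,

$$v(\sigma^+)\le v(\varepsilon)+\tfrac14\delta^2\le v(\sigma)-v'(\sigma)(\sigma-\varepsilon)+\tfrac14\delta^2,\tag{11}$$

where the last step uses concavity.

Next, $0\le\sigma-\varepsilon\le h\le D(\sigma)/128$ and $0\le D'\le2$. Therefore $D(\varepsilon)\ge D(\sigma)/2$, and

$$\nu:=f(\varepsilon,u)-f(\sigma,u)=(\sigma-\varepsilon)\Big(1+\frac P{(1+\sigma)(1+\varepsilon)}\Big)\le2g(\sigma-\varepsilon).$$

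Equation (9) reads $\Delta p=\nu+\kappa\Delta u$, where $\kappa^2=1-D(\varepsilon)$. Thus

$$\Delta p^2-\Delta u^2=\nu^2+2\nu\kappa\Delta u-\delta^2\le\frac{2\nu^2}{D(\varepsilon)}-\frac{\delta^2}2\le\frac{16g^2h}{D(\sigma)}(\sigma-\varepsilon)-\frac{\delta^2}2.$$

By (8), the coefficient of $\sigma-\varepsilon$ is $v'(\sigma)/2$. Adding (11) gives (10). ∎

**Theorem 2.** Suppose that Assumption 1 holds, all weights are positive, and (1) is solvable. Then the solution is unique, and Algorithm 1 converges to it from every starting point. The convergence is locally quadratic.

*Proof.* For $k\ge1$, the iterates satisfy the linear equations, and $p_i^k\le P_i^k$. By Assumption 1, each subsequent step has $\sum_iw_i(\Delta p_i^2-\Delta u_i^2)\ge0$. Multiply (10) by $w_i$ and sum over $i$ and $k$ to obtain

$$\sum_{k\ge1}\sum_iw_i\Big[\tfrac12v'(\sigma_i^k)\min\{\sigma_i^k,h_i^k\}+\tfrac14(\delta_i^k)^2\Big]\le\tfrac14\sum_iw_i.\tag{12}$$

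For large $k$ we therefore have $\delta_i^k\le1$, and so $\sigma_i^{k+1}\le\sigma_i^k+(\delta_i^k)^2$. By (12), all $\sigma_i^k$ are bounded by some number $S$. Consequently $-S\le p_i^k\le P_i^k$ for $k\ge1$.

Let $(x^*,s^*,y^*)$ be a solution, and consider

$$Q_i(a,b)=(a-x_i^*)(b-s_i^*)=w_i\big[(p-p_i^*)^2-(u-u_i^*)^2\big]$$

on the region $-S\le p\le P$. For fixed $u$, its maximum is attained at $p=-S$ or at $p=P$. At $p=P$ we have

$$Q_i=w_i\Big(2-\frac a{x_i^*}-\frac{x_i^*}a\Big).\tag{13}$$

Both endpoint values tend to $-\infty$ as $|u|\to\infty$. So $Q_i$ is bounded above on the region and tends to $-\infty$ at infinity there. Assumption 1 gives $\sum_iQ_i(x_i^k,s_i^k)\ge0$. Hence $(x^k,s^k)$ is bounded, and so is $y^k$, because $C$ has full column rank.

It follows that $h_i^k$ and $v'(\sigma_i^k)$ are bounded away from zero. By (12), $\sigma_i^k\to0$, so every accumulation point solves (1). The expression (13) is negative unless $a=x_i^*$. Thus the solution is unique, and the whole sequence converges to it.

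For large $k$, all $\varepsilon_i$ vanish. The iteration is then Newton's method for the smooth CHKS system, whose Jacobian is nonsingular by Lemma 1. This gives quadratic convergence. ∎

**Theorem 3.** Let $w>0$ and $R\ge2\sqrt w$. Algorithm 1 reaches the exact solution of (3) in $O((R^2/w)\log^2(R/\sqrt w))$ iterations.

*Proof.* Here $u=-R/(2\sqrt w)$ is constant. By (9), $\sigma^{k+1}=\max\{0,\sigma^k-h^k\}$, and the iterate is the solution once $\sigma^k=0$. Initially $\sigma^0\le P-p^0\le2P$. Put $K=\log(e+2P)$.

For $\sigma\ge1$ we have $D(\sigma)\ge3/4$. By (8), the number of iterates with $\sigma^k\in[2^j,2^{j+1}]$ is

$$O\big(K^2(2^j+P2^{-j})^2\big).$$

Summing over $1\le2^j\le2P$ gives $O(K^2P^2)$.

For $\sigma\le1$ we have $D(\sigma)\ge\max\{P^{-2},\sigma/2\}$. Hence $h$ is at least an absolute constant times $P^{-2}\max\{P^{-2},\sigma\}$. A further $O(KP^2)$ steps therefore bring $\sigma$ to zero. Since $P\le R/\sqrt w$, the claim follows. ∎

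## V. Cycles and a Lower Bound for All Newton Rules

Fix $w\ge0$ and an arbitrary Newton rule $\ell$ for this weight. Every globally convergent rule satisfies the following assumption.

**Assumption 2.**

(a) On every test line with a nonzero solution, the iteration converges to that solution from every point of the line.

(b) The iteration (4) has no nonconstant periodic orbit on any strongly monotone problem whose weights all equal $w$.

We study the motions that a single pair can perform. A *program* is a sequence of lines $L_0,L_1,\dots$ that is eventually equal to one test line, whose solution $c'$ is nonzero. We specify a program by a finite list and repeat the last entry forever. Its *run* from a point $\zeta$ is

$$z_{-1}=\zeta,\qquad z_t=(a_t,b_t)=\ell(z_{t-1})\cap L_t\quad(t\ge0).$$

The run is *admissible* if all these intersections are transversal and, when $w=0$, it avoids the origin. By Assumption 2(a), an admissible run converges to $c'$.

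A *path* from $c\in\Gamma_w\setminus\{0\}$ to $c'$ is an admissible run from $c$, extended by $z_t=c$ for $t<0$. It is a *loop* if $c'=c$. The *energy* of a path $\gamma$ is

$$E(\gamma)=\sum_t\Delta a_t\,\Delta b_t,\qquad \Delta z_t=z_t-z_{t-1}.$$

**Lemma 4.** Let Assumption 2(a) hold, and suppose the run of a program from $\zeta_0$ is admissible. For $\zeta$ near $\zeta_0$, the run $z_t(\zeta)$ is admissible and each of its points is continuous in $\zeta$. Moreover, $|z_t(\zeta)-c'|\le K\theta^t$, with $K$ and $\theta<1$ independent of $\zeta$, and

$$\sum_{t\ge0}|z_t(\zeta)-z_t(\zeta_0)|\to0\qquad\text{as }\zeta\to\zeta_0.$$

*Proof.* By (N1), finitely many transversal intersections persist and depend continuously on $\zeta$. At some finite time, the run from $\zeta_0$ lies on its final line and inside the neighborhood given by (N3). Nearby runs lie there at the same time. The geometric bound follows from (N3), and the limit follows by dominated convergence. ∎

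Let $\gamma=(z_t)$ be a path from $c$ to $c'$, and let $\gamma'=(z'_t)$ be a path starting at $c'$. Use the first $N$ lines of the program of $\gamma$, followed by the program of $\gamma'$. By Lemma 4, for large $N$ this gives a path $\gamma*_N\gamma'$ with points

$$z_t+z'_{t-N}-c'+r_t,\qquad\text{where }\sum_t|r_t|\to0\text{ as }N\to\infty.\tag{14}$$

In particular, $E(\gamma*_N\gamma')\to E(\gamma)+E(\gamma')$.

For a loop $\gamma$ at $c=(c_a,c_b)$, define

$$\hat a(\omega)=\sum_t(a_t-c_a)e^{-\mathrm it\omega},\qquad \hat b(\omega)=\sum_t(b_t-c_b)e^{-\mathrm it\omega},\qquad S_\gamma=\operatorname{Re}\big(\hat a\,\overline{\hat b}\big).$$

The function $S_\gamma$ is continuous, even and $2\pi$-periodic.

**Lemma 5.** Under Assumption 2, there is a probability measure $\mu$ on $[0,\pi]$ such that $\int S_\gamma\,d\mu\le0$ for every loop $\gamma$.

*Proof.* We show that no finite positive combination of the functions $S_\gamma$ is strictly positive on $[0,\pi]$. The strictly positive functions form an open convex cone in $C[0,\pi]$. The Hahn–Banach and Riesz theorems then give $\mu$.

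Suppose such a combination exists. Its coefficients may be taken rational, and then integral. After repeating loops, we may assume that $S_{\gamma_1}+\dots+S_{\gamma_r}>0$.

We first close each loop exactly. Let $I$ be a small closed segment of its final line, centered at its base point $c$. For large $T$, Lemma 4 shows that $\zeta\mapsto z_{T-1}(\zeta)$ maps $I$ continuously into itself. This map has a fixed point $\zeta_T$, and $\zeta_T\to c$.

We obtain $T$-periodic sequences $z_t^j=(a_t^j,b_t^j)$, for $j=1,\dots,r$, with $z^j_{t+1}\in\ell(z^j_t)$. Let $\hat a^j$ and $\hat b^j$ be their Fourier sums over $0\le t<T$, with the base points subtracted. By Lemma 4, these converge uniformly to the sums for the original loops. Fix $T\ge2$ so large that

$$S(\omega):=\sum_j\operatorname{Re}\big(\hat a^j(\omega)\overline{\hat b^j(\omega)}\big)>0\qquad\text{for all }\omega.$$

Take $n=rT$, index the coordinates by $(j,t)$ with $0\le t<T$, and put

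$$x^k_{(j,t)}=a^j_{k+t},\qquad s^k_{(j,t)}=b^j_{k+t}.$$

Let $\lambda_0,\dots,\lambda_{T-1}$ be real numbers with sum zero, not all zero. Parseval's identity gives

$$\Big(\sum_k\lambda_kx^k\Big)^T\Big(\sum_k\lambda_ks^k\Big)=\frac1T\sum_{l=1}^{T-1}\Big|\sum_k\lambda_ke^{2\pi\mathrm ikl/T}\Big|^2S(2\pi l/T)>0.\tag{15}$$

Hence $\sum\lambda_kx^k\mapsto\sum\lambda_ks^k$ is a well-defined linear map $M_0$ on a subspace of $R^n$. It satisfies $\xi^TM_0\xi>0$ for nonzero $\xi$ in this subspace.

Let $\Pi$ be the orthogonal projector onto the subspace. For large $K$, the matrix $M=M_0\Pi+K(I_n-\Pi)$ has positive definite symmetric part. With $q=s^0-Mx^0$, we have $s^k=Mx^k+q$ for all $k$. By Lemma 1, the sequence $(x^k,s^k)$ is an orbit of (4). It is periodic, and it is nonconstant by (15). This contradicts Assumption 2(b). ∎

The next lemma identifies the measure.

**Lemma 6.** Under Assumption 2, every loop satisfies $E(\gamma)\le0$.

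*Proof.* Regard the complex space $L^2(\mu)$ as a real Hilbert space, with $\langle F,G\rangle=\operatorname{Re}\int F\overline G\,d\mu$. Put $\chi_t=e^{-\mathrm it\omega}$, and identify a summable real sequence $\xi$ with $\sum_t\xi_t\chi_t$. Then $\|\xi\|\le\sum_t|\xi_t|$, and time shifts are isometries. Lemma 5 says that every loop at $c$ satisfies

$$\langle a-c_a,\ b-c_b\rangle\le0.\tag{16}$$

For large $X$, put $c_X=(X,w/X)$. Let $L^X$ be the line through $c_X$ with slope $1/X$, and let $L^*$ be the line $b=a+1$. As $X\to\infty$,

$$L^X\to\{b=-1\},\qquad \ell(c_X)\to\{b=0\},\qquad \ell(c_X)\cap L^*\to(-1,0).$$

For a loop at $c_X$, set $\xi_t=(a_t-X)/X$ and $r_t=b_t-w/X-\xi_t$. Then (16) gives $\langle\xi,\xi+r\rangle\le0$, and therefore

$$\|\xi\|\le\|r\|\le\sum_t|r_t|.\tag{17}$$

Note that $r_t=0$ whenever $z_t\in L^X$.

*Case 1: $w>0$.* All lines $\ell(z)$ now have finite negative slope.

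*Step 1. Low frequencies.* Fix $J\ge2$. Consider the loop at $c_X$ with the program

$$L_0=L^*,\qquad L_1=\dots=L_{J-1}=L^X,\qquad L_J=\ell(c_X),\qquad L_{J+1}=L^X.$$

The limiting horizontal lines are transversal to every $\ell(z)$. So this run is admissible for large $X$, and $z_0,\dots,z_J$ have finite limits as $X\to\infty$. In particular, $\xi_t\to-1$ for $0\le t\le J$. Only $r_0$ and $r_J$ are nonzero, and both tend to one. By (17), $\|\xi\|\le2+o(1)$.

The point $z_J$ lies on $\ell(c_X)$. It can therefore be reached from $c_X$ in one step, using the line of slope one through $z_J$. Thus the tail $z_J,z_{J+1},\dots$ is itself a loop at $c_X$, up to a time shift. Applying (17) to it gives $\|\xi\,1_{[J,\infty)}\|\le1+o(1)$. Subtracting and letting $X\to\infty$, we obtain

$$\|1_{[0,J)}\|\le3\qquad\text{for every }J\ge2.$$

It follows that $\mu(\{0\})=0$ and

$$\int\frac{2-2\cos J\omega}{|1-e^{-\mathrm i\omega}|^2}\,d\mu\le9.$$

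Average over $J$ and apply Fatou's lemma. This shows that the functions

$$\eta_t=\frac{\chi_t}{1-e^{-\mathrm i\omega}}$$

belong to $L^2(\mu)$. They have the same nonzero norm, and $\chi_t=\eta_t-\eta_{t+1}$.

For any path, define

$$F(\gamma)=\Big\langle\sum_t\Delta a_t\,\eta_t,\ \sum_t\Delta b_t\,\eta_t\Big\rangle.$$

For loops, summation by parts and (16) give $F(\gamma)\le0$.

Now let $\gamma$ run from $c$ to $c'$, and let $\gamma'$ run from $c'$ to $c$. By (14), the difference $F(\gamma*_N\gamma')-F(\gamma)-F(\gamma')$ has the form $\operatorname{Re}\int Ge^{\mathrm iN\omega}d\mu+o(1)$, with a fixed $G\in L^1(\mu)$. Since $\mu(\{0\})=0$, its averages over $N$ tend to zero. Hence

$$F(\gamma)+F(\gamma')\le0.\tag{18}$$

*Step 2. Orthogonality.* Let $\gamma$ be the path from $(w,1)$ to $c_X$ with the program $L^X$. Along it, $b_t-a_t/X$ changes only at $t=0$, where it drops by $2(1-w/X)$. Put $G=X^{-1}\sum_t\Delta a_t\eta_t$. For $X\ge w$, completing the square gives

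$$F(\gamma)=X\big\langle G,\ G-2(1-w/X)\eta_0\big\rangle\ge-X\|\eta_0\|^2.\tag{19}$$

For the return path $\gamma'$, fix arbitrary real numbers $\beta_1,\dots,\beta_{J-1}$, and put $\beta_0=0$ and $\beta_J=1$. Start from $c_X$ and use the program

$$L^*,\quad\{b=\beta_1\},\quad\dots,\quad\{b=\beta_J\}.$$

This path ends at $(w,1)$. As $X\to\infty$, its first point tends to $(-1,0)$. By Lemma 4, its later increments converge in $\ell^1$. Therefore

$$\sum_t\Delta a_t\eta_t=-X\eta_0+O(1),\qquad \sum_t\Delta b_t\eta_t=\sum_{t=1}^J(\beta_t-\beta_{t-1})\eta_t+o(1).$$

Combine this with (18) and (19), divide by $X$, and pass to the limit:

$$-\sum_{t=1}^J(\beta_t-\beta_{t-1})\langle\eta_0,\eta_t\rangle\le\|\eta_0\|^2.$$

The left side is affine in the unrestricted numbers $\beta_1,\dots,\beta_{J-1}$, so their coefficients vanish. Since $J$ is arbitrary, $\langle\eta_0,\eta_t\rangle$ is the same for all $t\ge1$. Its averages over $t$ tend to zero, because $\mu(\{0\})=0$. Hence the $\eta_t$ are mutually orthogonal. Thus $F=\|\eta_0\|^2E$, which proves the lemma for $w>0$.

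*Case 2: $w=0$.* Put $\rho_t=\langle\chi_0,\chi_t\rangle=\int\cos t\omega\,d\mu$.

Fix $J\ge3$ and nonzero numbers $\beta_2,\dots,\beta_{J-1}$. Define a path $\gamma$ from $(1,0)$ to $(0,1)$ as follows. Using lines of slope one, move to $z_0=(1+X,0)$ and then to $z_1=(-1,0)$. Then use the lines

$$\{b=\beta_2\},\quad\dots,\quad\{b=\beta_{J-1}\},\quad\{b=1\}.$$

This run is admissible, because away from the origin $\ell(z)$ is horizontal only on the positive $a$-axis. Let $\gamma'=(a_t',b_t')$ be the path from $(0,1)$ to $(1,0)$ with the program $\{b=a-1\}$.

In the loop $\gamma*_N\gamma'$, only $a_0$ depends on $X$. Letting $X\to\infty$ in (16) gives $\langle\chi_0,b\rangle\le0$. By (14), as $N\to\infty$,

$$\sum_{t=2}^{J-1}\beta_t\rho_t+\sum_{t=J}^{N-1}\rho_t\le\sum_{t\ge0}|b'_t|+o(1).$$

The Fejér kernel is nonnegative, so $\limsup_N\sum_{t=1}^{N-1}\rho_t\ge-1/2$. Hence $\sum_{t=2}^{J-1}\beta_t\rho_t$ is bounded above independently of the $\beta_t$. This forces $\rho_t=0$ for all $t\ge2$.

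Now take the loop at $c_X$ with the program $L^*,L^X$. By (17), $\|\xi\|\le1+o(1)$. The line $b=-1$ misses $\Gamma_0$, so continuity gives $\xi_t\to-1$ for each fixed $t\ge0$. Since $\rho_t=0$ for $t\ge2$, we have

$$\langle\xi,1_{[1,J]}\rangle\to-J(1+2\rho_1),\qquad \|1_{[1,J]}\|^2\le3J.$$

Thus $J|1+2\rho_1|\le\sqrt{3J}$ for every $J$, and so $\rho_1=-1/2$. The left side of (16) is therefore exactly $E(\gamma)/2$. ∎

We can now prove the main result.

**Theorem 4.** Let $\ell$ be a Newton rule for a weight $w\ge0$ that satisfies Assumption 2. Then $w>0$. Moreover, suppose $z_0=(-R,0)$ or $z_0=(0,-R)$ with $R>0$, and $z_t\in\ell(z_{t-1})$ for $t=1,\dots,k$. Then

$$\sum_{t=1}^k\Delta a_t\,\Delta b_t\le w.\tag{20}$$

In particular, the iterates for (3) satisfy $x^k\le-R+\sqrt{kw}$ for all $k$.

*Proof.* Suppose $w=0$. Take the path from $(1,0)$ to $(0,1)$ with the program $\{b=a+1\}$, and the return path with the program $\{b=a-1\}$. In each path, the first increment is parallel to an axis. The later increments are parallel to $(1,1)$ and are not all zero. Both energies are therefore positive. By (14), some loop has positive energy, which contradicts Lemma 6.

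Now let $w>0$. We claim that any two points of $\Gamma_w$ can be joined by paths with energy arbitrarily close to zero. The path from height $\beta>0$ to height $\lambda\beta>0$ with the program $\{b=\lambda\beta\}$ makes one step along the tangent. All its later steps are horizontal. Its energy is therefore $-w(\lambda-1)^2$. Dividing the move into $j$ equal ratios gives the total $-wj(\lambda^{1/j}-1)^2$, which tends to zero. The claim follows from (14).

Let $z_0=(-R,0)$. Start at $c_X$ and use the program consisting of the lines of slope one through $z_0,\dots,z_k$. As $X\to\infty$, the first $k+1$ points of this path tend to $z_0,\dots,z_k$. Its first step follows the tangent at $c_X$ and contributes

$$-w(\Delta a_0/X)^2\to-w$$

to the energy. All steps after time $k$ lie on a line of slope one, so their contributions are nonnegative. By the claim, the path can be closed to a loop with an arbitrarily small change of energy. Lemma 6 now gives (20). For $z_0=(0,-R)$, start at $(w/X,X)$ instead.

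For problem (3) we have $\Delta a_t=\Delta b_t$. By (20) and the Cauchy–Schwarz inequality, $|x^k-x^0|\le\sqrt{kw}$. ∎

**Corollary 1.** Let $w>0$ and $\alpha\in(0,1]$, and let $\phi$ be regular.

1) If $\phi$ is concave, Newton's method with step size $\alpha$ cycles on some strongly monotone WLCP whose weights all equal $w$.

2) If $\phi$ is semialgebraic, the method either cycles on such a problem or fails to converge on a solvable scalar monotone problem.

*Proof.* Suppose the rule (5) satisfies Assumption 2. The function $\phi$ is strictly increasing in each variable, and it is negative for $b\le0$.

Fix $\beta>0$, and move from $(0,-\beta)$ along the line $b=-\beta$. The steps are $\Delta a=\alpha|\phi|/\phi_a>0$. They contribute nothing to (20), and by continuity $a_t\to\infty$. From any of these points we may instead take the step

$$\Delta a=\frac{\alpha|\phi|}{2\phi_a},\qquad\Delta b=\frac{\alpha|\phi|}{2\phi_b}.$$

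Thus (20) implies

$$\alpha^2\phi^2\le4w\,\phi_a\phi_b\quad\text{at }(a,-\beta),\text{ for arbitrarily large }a.\tag{21}$$

1) Let $\phi$ be concave. Its restriction to a test line is concave and strictly increasing, and it has a zero. Iterates to the left of the zero increase to it. Iterates to the right either decrease to it or cross to the left. Hence Assumption 2(a) always holds.

For $a\ge2w$, concavity and monotonicity give

$$|\phi(a,-1)|\ge\phi(a,1)\ge\phi(2w,1)>0,$$

$$\phi_a(a,-1)\le\frac{|\phi(0,-1)|}a,\qquad \phi_b(a,-1)\le|\phi(0,-2)|.$$

These bounds contradict (21), so Assumption 2(b) fails.

2) Let $\phi$ be semialgebraic. For each fixed $\beta$, the set of $a$ satisfying the inequality in (21) is a finite union of points and intervals. So the inequality holds for all sufficiently large $a$. The Puiseux expansion at infinity gives, at $(a,-\beta)$,

$$\log|\phi|=O(\log a),\qquad \phi_a/|\phi|=O(1/a).$$

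Hence $\liminf_{a\to\infty}\phi_b/(a|\phi|)>0$ for every $\beta>0$. By Fatou's lemma,

$$\liminf_{a\to\infty}\frac1a\log\frac{|\phi(a,-2)|}{|\phi(a,-1)|}=\liminf_{a\to\infty}\int_1^2\frac{\phi_b(a,-\beta)}{a|\phi(a,-\beta)|}\,d\beta>0.$$

The left side is zero, which is a contradiction. Thus Assumption 2 fails. ∎

**Remark 1.**

1) Both functions in (2) are concave. So is the function of [7] at smoothing parameter zero, namely $a+b-\sqrt{a^2+b^2+4r}$. Its zero set is $\Gamma_{2r}$, so it represents the weight $w=2r$. Corollary 1 applies to it for every $r>0$.

2) Along the cycle built in Lemma 5, each step merely permutes the pairs. Every permutation-invariant merit function, including the squared residual norm, is constant on that cycle. A safeguard that only forbids an increase of such a function accepts every step of the cycle.

3) Methods that use lines of a fixed slope, such as Douglas–Rachford splitting, violate (N2). Methods that adapt a common step size or smoothing parameter are not of the form (4). Theorem 4 does not restrict either kind.

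## VI. Conclusions

We have determined when a componentwise Newton rule can be globally convergent on solvable monotone linear weighted complementarity problems. For zero weights this is impossible. For positive weights Algorithm 1 achieves it, together with local quadratic convergence. Every such rule, however, needs at least $R^2/w$ iterations on the scalar problem (3), and this bound is sharp up to a squared logarithm. No regular complementarity function can therefore make Newton's method with a fixed step size both globally convergent and polynomial.

Two questions remain open. Our cycles come from a separation argument, which gives no bound on their dimension or period and does not show that they attract nearby points. Also, Algorithm 1 lets each pair select its own smoothing parameter. We have not decided whether a globally convergent rule can have the form (5) for one fixed regular function. Such a function could be neither concave nor semialgebraic, and it would still obey the lower bound.
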